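\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\rot}{\operatorname{curl}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
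\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\numberwithin{equation}{section}

\title{The Critical Depth of Optimal Dipole Sources\\ in an Eddy Current Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a time-harmonic eddy current system by dipoles whose number, positions and intensities are all free. The control is a vector measure, penalized through its total variation. It is carried by a compact region lying in a homogeneous part of the conductor, away from the observation domain. We ask how deep inside this region an optimal control can reach. If the intensities are complex and their cost does not depend on the phase, it stays on the boundary. For an arbitrary norm on the intensities it stays within $s_1\approx2.846$ skin depths of the boundary, and this constant is best possible; we also find the best constant for $m$-phase costs. For real intensities with the Euclidean norm, the critical depth lies between $2.66$ and $2.73$ skin depths. In this last case, under a connectedness assumption on the observation, every finite sum of separated interior dipoles is the unique cheapest source of its field, and is the optimal control for a suitable target, provided that the inradius of the region is at most a small absolute multiple of both the separation and the skin depth. Up to the constant, this condition is also necessary.
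\end{abstract}

\section{Introduction}

The placement of actuators is usually treated by means of a cost which favours controls with small support. For eddy current systems an $L^1$ cost was used by Tr\"oltzsch and Valli \cite{TV}. For elliptic equations there is a well developed theory of controls in measure spaces, see Casas \textit{et al.} \cite{CCK} and Clason and Kunisch \cite{CK}. In electromagnetism the natural sparse controls are the sums of dipoles
\begin{equation}\label{sum}
\J=\sum_{j=1}^n\p_j\delta_{\x_j},
\end{equation}
and the identification of dipoles from eddy current data was studied by Alonso Rodr\'iguez \textit{et al.} \cite{ACV}.

Caselli \cite{Cas} analyzed the eddy current control problem for one dipole. Its position is fixed at the centre of a homogeneous ball, the fields are observed outside the ball, and the control is the intensity $\p\in\R^3$. As he points out, free positions lead to a convex problem over measures, whose solutions need not have the form \eqref{sum}. His setting suggests a simple question. \textit{If any current inside the ball is allowed, can the dipole at the centre still be optimal?} More generally, which sums \eqref{sum} are optimal, and how deep can they lie?

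What is known for other equations points to a negative answer. Unweighted sparsity penalties tend to move sources towards the observation, and for this reason weights were introduced by Pieper \textit{et al.} \cite{PTTW} in acoustics and by Elvetun and Nielsen \cite{EN} for elliptic problems. For dipoles and the unweighted total variation, the closest work we know is that of Baratchart \textit{et al.} \cite{BVHNS} in magnetostatics (see also \cite{BHV} on uniqueness for the regularized problem). They prove that a sum of dipoles is the cheapest source of its field when the source region is \textit{slender}, which requires zero volume, and they leave solid regions aside. In a ball their conclusion fails, since a uniform spherical sheet has the same field and the same cost as the central dipole \cite[Example 2.1]{BVHNS}.

The problem of \cite{Cas} has a feature which changes the answer: the state is complex, but the control is real. In other words, the sources oscillate in phase. The optimality conditions then involve only the real part of the adjoint state. This solves a fourth order equation, has no maximum principle, and can peak inside the control region. The relevant length is the skin depth $\ell$ of the material.

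For a control region surrounded by, and made of, one homogeneous material, we prove that no optimal control reaches deeper than $s_1\ell$. Here $s_1\approx2.846$ is the first positive root of
\begin{equation}\label{s1}
\sinh s\cos s+\cosh s\sin s=-2s .
\end{equation}
The bound holds for every target, every observation domain away from the region, and every norm on the intensities. If the cost is invariant under a phase shift by $\pi/m$, then $s_1$ is replaced by an explicit $s_m$, which tends to zero as $m\to\infty$ (Theorem \ref{depth}). Each $s_m$ is best possible in its class of costs (Theorem \ref{sharp}). For the real Euclidean cost of \cite{Cas} we do not find the exact constant, but we locate it between $2.66$ and $2.73$.

We then turn to arbitrarily many real dipoles, with the Euclidean cost, in a region of arbitrary shape. Under a connectedness assumption on the observation, only the inradius of the region matters (Theorem \ref{many}). If it is below a small absolute multiple of $\min\{d,\ell\}$, then every sum of interior dipoles at mutual distances at least $d$ is the unique cheapest source of its field. It is also optimal for a suitable target, and the number of dipoles does not change when that target is perturbed. If the inradius exceeds a large absolute multiple of $\min\{d,\ell\}$, some such sum is never optimal. To our knowledge, neither the depth bounds nor exact recovery of dipoles inside a solid region by the unweighted total variation have been obtained before.

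Section 2 contains the assumptions. In Section 3 we define the state for a measure source and establish mean value and approximation properties of the adjoint states. The control problem is treated in Section 4.

\section{Preliminaries}

\textbf{Geometrical assumptions.} As in \cite{Cas}, $\Omega\subset\R^3$ is a bounded, simply connected Lipschitz domain with boundary $\Gamma$. The conductor $\Omega_C\Subset\Omega$ is a simply connected Lipschitz domain with connected boundary, and the insulator $\Omega_I=\Omega\setminus\overline{\Omega_C}$ is connected. The real matrices $\bm\mu$ in $\Omega$, $\bm\sigma$ in $\Omega_C$ and $\bm\epsilon$ in $\Omega_I$ are bounded, symmetric and uniformly positive definite, and $\bm\sigma=0$ in $\Omega_I$. The angular frequency is $\omega>0$.

The \textit{control region} is a non-empty compact set $D\subset\Omega_C$. The \textit{depth} of $\x\in D$ is $\dist(\x,\partial D)$, and the largest depth is the inradius $r_D$. The \textit{observation domain} is a non-empty open set $\Omega_o\subset\Omega$ with $\overline{\Omega_o}\cap D=\emptyset$. We always assume local homogeneity:
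\begin{itemize}
\item[(H)] there are constants $\mu_0,\sigma_0>0$ such that $\bm\mu=\mu_0\mathrm{Id}$ and $\bm\sigma=\sigma_0\mathrm{Id}$ in an open set $U$ with $D\subset U\subset\Omega_C\setminus\overline{\Omega_o}$.
\end{itemize}
We set $\kappa=\omega\mu_0\sigma_0$, so that the skin depth is $\ell=\sqrt{2/\kappa}$. To construct targets we shall also need:
\begin{itemize}
\item[(O)] there is an open set $W$ with $D\subset W\subset\Omega$ such that $\bm\mu=\mu_0\mathrm{Id}$ and $\bm\sigma=\sigma_0\mathrm{Id}$ a.e. in $W\setminus\Omega_o$, and every connected component of $W\setminus D$ meets $\Omega_o$.
\end{itemize}
In \cite{Cas}, $U$ is a ball and $\Omega_o=\Omega\setminus\overline U$; then (O) holds with $W=\Omega$ whenever $\Omega\setminus D$ is connected. It also holds for a homogeneous conductor with $\Omega_C\setminus D$ connected, if $\Omega_o$ is the insulator or an arbitrarily small ball in the conductor.

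\medskip\noindent
\textbf{Intensities and their cost.} Intensities belong to a real linear subspace $X\ne\{0\}$ of $\C^3$, endowed with a real norm $N$. Controls belong to the space $\mathcal M(D;X)$ of $X$-valued Borel measures on $D$, with
\[
\|\J\|=\int_DN\Big(\frac{d\J}{d|\J|}\Big)\,d|\J| .
\]
For a sum \eqref{sum} this is $\sum_jN(\p_j)$. It is always understood that $n\ge1$, that the $\x_j$ are distinct and that the $\p_j$ are non-zero. The dot product is bilinear, and for $\z\in\C^3$ we put
\[
N^*(\z)=\max\{\re(\z\cdot\p):\p\in X,\ N(\p)\le1\}.
\]
The \textit{real Euclidean cost} is $X=\R^3$, $N(\p)=|\p|$; for it $N^*(\z)=|\re\z|$.

For an integer $m\ge1$, we call a cost \textit{$m$-phase} if multiplication by $e^{i\pi/m}$ maps $X$ isometrically onto itself. Every cost is $1$-phase. As an example, let $\mathbb K_1=\R$ and $\mathbb K_m=\C$ for $m\ge2$, and let $|\cdot|_m$ be the norm on $\mathbb K_m$ whose unit ball is the convex hull of the $2m$-th roots of unity.\footnote{For $m=3$ this is the least total amplitude needed to synthesize a phasor from a three-phase supply, both polarities being allowed. For $m=2$ it is $|\re z|+|\im z|$.} The \textit{componentwise $m$-phase cost} is
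\begin{equation}\label{model}
X=\mathbb K_m^3,\qquad N(\p)=\gamma|p_1|_m+\gamma|p_2|_m+|p_3|_m,
\end{equation}
where $\gamma=3$ if $m=1$ and $\gamma=1$ if $m\ge2$. Its restriction to $X=\mathbb K_m\be_3$ describes \textit{parallel dipoles}.

\medskip\noindent
\textbf{Notation.} On a sphere with unit normal $\n$ we write $\q_{\rm nor}=(\q\cdot\n)\n$ and $\q_{\rm tan}=\q-\q_{\rm nor}$. With spheres centred at the origin and $t=|\x|^2$, a direct computation gives, for a constant vector $\q$,
\begin{equation}\label{curl}
\rot\big(\tfrac12\psi(|\x|^2)\,\q\times\x\big)=\psi(t)\,\q_{\rm nor}+\big(\psi(t)+t\psi'(t)\big)\,\q_{\rm tan}.
\end{equation}
For a field which is smooth near $D$ we set $\|\T\|_{2,D}=\max_{|\alpha|\le2}\max_D|\partial^\alpha\T|$. The letter $C$ stands for absolute constants.

\section{Analysis of the state equation: the eddy current problem with a measure source}

The state equation is
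\begin{equation}\label{state}
\left\{\begin{aligned}
\rot(\bm\mu^{-1}\rot\E)+i\omega\bm\sigma\E&=-i\omega\J&&\text{in }\Omega,\\
\di(\bm\epsilon\E)&=0&&\text{in }\Omega_I,\\
(\bm\mu^{-1}\rot\E)\times\n=\mathbf 0,\qquad\bm\epsilon\E\cdot\n&=0&&\text{on }\Gamma.
\end{aligned}\right.
\end{equation}
On the space $\V=\{\bv\in\bm H(\rot;\Omega):\di(\bm\epsilon\bv)=0\text{ in }\Omega_I,\ \bm\epsilon\bv\cdot\n=0\text{ on }\Gamma\}$ consider the symmetric bilinear form
\[
a[\bu,\bv]=\int_\Omega\bm\mu^{-1}\rot\bu\cdot\rot\bv+i\omega\int_{\Omega_C}\bm\sigma\bu\cdot\bv .
\]
There is $c>0$ such that $|a[\bv,\overline\bv]|\ge c\|\bv\|^2_{\bm H(\rot;\Omega)}$ on $\V$, see \cite[Corollary 1]{Cas} and \cite{AV}. Hence, for $\J\in\bm L^2$ supported in $U$, there is a unique $\E_\J\in\V$ with
\[
a[\E_\J,\bv]=-i\omega\int\J\cdot\bv\qquad\forall\bv\in\V.
\]
It satisfies $\eqref{state}_1$ in the sense of distributions in the whole of $\Omega$. Indeed, any test field can be brought into $\V$ by subtracting the gradient of an $H^1$ function vanishing in $\Omega_C$, and this changes neither side.

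Fix weights $\nu_E>0$ and $\nu_H\ge0$. Let $Y=\bm L^2(\Omega_o)\times\bm L^2(\Omega_o)$ with the real inner product $(y,w)_Y=\re\int_{\Omega_o}y\cdot\overline w$, and let
\[
\mathcal C\bv=\big(\sqrt{\nu_E}\,\bv,\ \sqrt{\nu_H}\,\bm\mu^{-1}\rot\bv\big)\big|_{\Omega_o}.
\]

\begin{defi}[Adjoint states]
The adjoint state of $w\in Y$ is the field $\T_w\in\V$ such that $a[\T_w,\bv]=-i\omega\int_{\Omega_o}\overline w\cdot\mathcal C\bv$ for all $\bv\in\V$.
\end{defi}

The adjoint states form a complex vector space. By the symmetry of $a$,
\begin{equation}\label{recip}
\int_{\Omega_o}\overline w\cdot\mathcal C\E_\J=\int\T_w\cdot\J .
\end{equation}
We call $\T$ \textit{source-free} in an open set if $\rot\rot\T+i\kappa\T=\mathbf 0$ there, that is,
\begin{equation}\label{free}
\di\T=0,\qquad\Delta\T=i\kappa\T .
\end{equation}
Such fields are real analytic. Every $\T_w$ is source-free in $U$, so by interior estimates $w\mapsto\T_w$ is compact with respect to $\|\cdot\|_{2,D}$. We can thus define the observed state $S\J\in Y$ of a measure $\J$ on $D$ by
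\begin{equation}\label{S}
(S\J,w)_Y=\re\int_D\T_w\cdot d\J\qquad\forall w\in Y.
\end{equation}
By compactness, $S$ maps weakly$^*$ convergent sequences to strongly convergent ones.

The spherical means of source-free fields are described by the entire functions
\[
f_0(\tau)=\sum_{k\ge0}\frac{(i\tau)^k}{(2k+1)!},\quad
f_1(\tau)=\sum_{k\ge0}\frac{3}{2k+3}\frac{(i\tau)^k}{(2k+1)!},\quad
f_2(\tau)=\sum_{k\ge0}\frac{3(k+1)}{2k+3}\frac{(i\tau)^k}{(2k+1)!}.
\]
They satisfy
\begin{equation}\label{ident}
f_0(\tau)=\frac{\sinh\sqrt{i\tau}}{\sqrt{i\tau}},\qquad f_0'=\frac i6f_1,\qquad f_2=f_1+\tau f_1'=\frac{3f_0-f_1}2 .
\end{equation}
The first formula below is the classical mean value property of the Helmholtz equation.

\begin{lem}[Mean values]\label{mean}
Let $\T$ be source-free in $B_R(\x_0)$, let $0<r<R$ and $\tau=\kappa r^2$. The averages $\langle\cdot\rangle_r$ over $\partial B_r(\x_0)$ satisfy
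\[
\langle\T\rangle_r=f_0(\tau)\T(\x_0),\qquad\langle\T_{\rm tan}\rangle_r=\tfrac23f_2(\tau)\T(\x_0).
\]
\end{lem}
\begin{proof}
The mean $\langle\T\rangle_r$ is a regular radial solution of $\Delta v=i\kappa v$, which gives the first formula. Integrating in $r$, the mean of $\T$ over $B_r(\x_0)$ is $f_1(\tau)\T(\x_0)$. Since $\di\T=0$, we have $\int_{\partial B_r}(\T\cdot\n)(\x-\x_0)=\int_{B_r}\T$. Thus $\langle\T_{\rm nor}\rangle_r=\frac13f_1(\tau)\T(\x_0)$, and we subtract.
\end{proof}

\begin{rmk}[Consistency]\label{moll}
Let $\rho_\varepsilon$ be a radial mollifier supported in $B_\varepsilon(\mathbf 0)$. By Lemma \ref{mean}, $\rho_\varepsilon*\T=c_\varepsilon\T$ for source-free $\T$, where $c_\varepsilon\to1$ does not depend on $\T$. Put $\J_\varepsilon=c_\varepsilon^{-1}\rho_\varepsilon*\J$. Then \eqref{recip} gives $S\J=\mathcal C\E_{\J_\varepsilon}$ for all small $\varepsilon$. For a dipole, $S\J$ is therefore the observation of the state constructed in \cite{Cas}. Indeed, mollifying in the same way the fundamental solution used there turns that state into $\E_{\J_\varepsilon}$, and changes nothing at distance greater than $\varepsilon$ from the dipole.
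\end{rmk}

For $\q\in\C^3$ and $\tau=\kappa|\x|^2$, formulas \eqref{curl} and \eqref{ident} give the field
\begin{equation}\label{Tq}
\T^{\q}(\x):=\rot\big(\tfrac12f_1(\tau)\,\q\times\x\big)=f_1(\tau)\,\q_{\rm nor}+f_2(\tau)\,\q_{\rm tan},\qquad\T^\q(\mathbf 0)=\q .
\end{equation}
It is source-free in $\R^3$, because $f_1(\tau)\x$ is a constant multiple of the gradient of $f_0(\kappa|\x|^2)$.

The next lemma allows us to work with source-free fields in place of adjoint states. Its proof follows the duality method of Lax and Malgrange \cite{Mal}.

\begin{lem}[Approximation by adjoint states]\label{runge}
Assume \textnormal{(O)} and let $Z\subset D$ be finite. Every field $\T$ which is source-free near $D$ is a limit, in $\|\cdot\|_{2,D}$, of adjoint states having the same values and first derivatives as $\T$ on $Z$. Moreover, $S$ is injective on measures supported in $Z$.
\end{lem}
\begin{proof}
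To prove density it suffices, by the Hahn--Banach theorem, to show the following: if a vector distribution $\J$ supported in $D$ annihilates all adjoint states, then it annihilates $\T$.

Take $\chi\in C_c^\infty(W)$, equal to $1$ near $D$ and supported where $\T$ is source-free. Cover $\supp\nabla\chi$ by finitely many closed balls in $W\setminus D$, and join each of them to $\Omega_o$ by a path in $W\setminus D$. Define $\J_\varepsilon$ as in Remark \ref{moll}. For small $\varepsilon$ its support avoids these balls and paths, and it acts as $\J$ does on $\chi\T$ and on all $\T_w$.

By \eqref{recip}, $\E=\E_{\J_\varepsilon}$ vanishes in $\Omega_o$. The values of the coefficients in $\Omega_o$ are then irrelevant, and (O) gives
\[
\rot\rot\E+i\kappa\E=-i\omega\mu_0\J_\varepsilon\qquad\text{in }W.
\]
By analytic continuation, $\E=\mathbf 0$ on $\supp\nabla\chi$. This set contains the support of $(\rot\rot+i\kappa)(\chi\T)$. Testing the equation with $\chi\T$ we obtain $\int\J_\varepsilon\cdot\chi\T=0$, as required.

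The values and first derivatives on $Z$ of adjoint states form a finite-dimensional space. By density it contains those of $\T$. We can therefore match them exactly by adding to the approximants small combinations of finitely many fixed adjoint states.

Finally, (O) also holds with $Z$ in place of $D$, since every component of $W\setminus Z$ contains a component of $W\setminus D$. By \eqref{Tq}, a field which is source-free near $Z$ can take arbitrary values on $Z$. Hence so can an adjoint state, and injectivity follows from \eqref{S}.
\end{proof}

\section{The control problem}

Given a target $y\in Y$ and $\nu>0$, we consider
\begin{equation}\label{P}
\min_{\J\in\mathcal M(D;X)}F_y(\J):=\frac12\|S\J-y\|_Y^2+\frac\nu2\|\J\|^2 .
\end{equation}
For $D=\{\x_0\}$, the real Euclidean cost and $y=(\sqrt{\nu_E}\,\E_d,\sqrt{\nu_H}\,\mathbf H_d)$, this is the functional of \cite{Cas}; we impose no box constraint. A minimizer exists by weak$^*$ compactness. By strict convexity of the squares, all minimizers have the same $S\J$ and the same $\|\J\|$.

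\subsection{Necessary and sufficient conditions for optimality}

The optimality conditions have the usual form, cf. \cite{BP,CCK}.

\begin{prop}\label{opt}
A control $\J\ne\mathbf 0$ is optimal if and only if the adjoint state $\T=\T_w$ of $w=(y-S\J)/(\nu\|\J\|)$ satisfies
\begin{equation}\label{oc}
N^*(\T)\le1\ \text{ on }D,\qquad\re\int_D\T\cdot d\J=\|\J\| .
\end{equation}
These conditions imply that $N^*(\T)=1$ on $\supp\J$.
\end{prop}
\begin{proof}
By convexity and \eqref{S}, $\J$ is optimal if and only if $\re\int\T\cdot d(\J'-\J)\le\|\J'\|-\|\J\|$ for all $\J'$. The choices $\J'=\mathbf 0$, $2\J$ and $\J+\p\delta_\x$ give \eqref{oc}. The converse and the last assertion follow from $\re(\z\cdot\p)\le N^*(\z)N(\p)$ and the continuity of $\T$.
\end{proof}

\begin{defi}[Stable optimality]\label{stable}
A sum $\J^\dagger$ of $n$ dipoles is \textit{stably optimal} if:
\begin{itemize}
\item[(i)] $\|\J\|>\|\J^\dagger\|$ for every control $\J\ne\J^\dagger$ with $S\J=S\J^\dagger$;
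\item[(ii)] for every $\nu>0$ there is a target $y^\dagger$ for which $\J^\dagger$ is optimal, and every $y$ in a neighbourhood of $y^\dagger$ has a unique optimal control. This control is a sum of exactly $n$ dipoles, whose positions and intensities tend to those of $\J^\dagger$ as $y\to y^\dagger$.
\end{itemize}
\end{defi}

By (ii), on an open set of targets the convex problem \eqref{P} solves the non-convex problem of placing $n$ dipoles. Property (i) gives exact recovery: if $\nu\to0$ and $\|y-S\J^\dagger\|_Y^2/\nu\to0$, comparison with $\J^\dagger$ shows that the optimal controls converge weakly$^*$ to $\J^\dagger$.

We shall verify stable optimality by the method of non-degenerate dual certificates, due to Cand\`es and Fernandez-Granda \cite{CF} and Duval and Peyr\'e \cite{DP}.

\begin{lem}[Certificates]\label{cert}
Assume \textnormal{(O)}. Let $\J^\dagger=\sum_j\p_j\delta_{\x_j}$, where $Z=\{\x_1,\dots,\x_n\}$ lies in the interior of $D$. Suppose that $\T$ is source-free near $D$ and that $\phi=N^*(\T)$ satisfies:
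\begin{itemize}
\item[\textnormal{(a)}] $\phi<1$ on $D\setminus Z$, while $\phi(\x_j)=1$ and $\re(\T(\x_j)\cdot\p_j)=N(\p_j)$ for all $j$;
\item[\textnormal{(b)}] $N^*$ is smooth near $\T(\x_j)$ and $\nabla^2\phi(\x_j)$ is negative definite for all $j$.
\end{itemize}
Then $\J^\dagger$ is stably optimal.
\end{lem}
\begin{proof}
There are disjoint closed balls $B_j\subset D$, centred at the points $\x_j$, with the following property. For every $\T'$ close to $\T$ in $\|\cdot\|_{2,D}$,
\begin{equation}\label{robust}
N^*(\T')\text{ has negative definite Hessian on each }B_j,\qquad N^*(\T')<1\text{ on }D\setminus\textstyle\bigcup_jB_j .
\end{equation}
If $\T'$ also has the same values and first derivatives as $\T$ on $Z$, then each $\x_j$ is a critical point of $N^*(\T')$, and $\T'$ satisfies (a) and (b). By Lemma \ref{runge} we may thus assume that $\T=\T_w$ for some $w\in Y$.

If $S\J=S\J^\dagger$, then $\|\J^\dagger\|=\re\int\T\cdot d\J\le\|\J\|$. Equality forces $\supp\J\subset Z$, and then $\J=\J^\dagger$ by Lemma \ref{runge}. This proves (i).

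Set $y^\dagger=S\J^\dagger+\nu\|\J^\dagger\|w$. By Proposition \ref{opt}, $\J^\dagger$ is optimal for $y^\dagger$, and by (i) it is the only optimal control. Let $y_k\to y^\dagger$ and let $\J_k$ be optimal for $y_k$. From $F_{y_k}(\J_k)\le F_{y_k}(\J^\dagger)$ we see that $(\J_k)$ is bounded and that its weak$^*$ cluster points are optimal for $y^\dagger$. Hence $\J_k\rightharpoonup^*\J^\dagger$ and $S\J_k\to S\J^\dagger$, and the same inequality gives $\|\J_k\|\to\|\J^\dagger\|$.

The adjoint states associated with $\J_k$ by Proposition \ref{opt} therefore converge to $\T$ in $\|\cdot\|_{2,D}$. By \eqref{robust}, for large $k$ the support of $\J_k$ lies in $\bigcup_jB_j$ and has at most one point in each ball. By weak$^*$ convergence it has exactly one, and positions and intensities converge. All optimal controls for $y_k$ have the same observation and the same adjoint state. They are thus carried by the same $n$ points, and they coincide by Lemma \ref{runge}.
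\end{proof}

\subsection{The critical depth}

By Lemma \ref{mean}, the spherical means of an adjoint state move along the spiral $\tau\mapsto f_0(\tau)$, while by \eqref{oc} they must stay in a convex set. We need to know when the spiral leaves a regular polygon. For $m\ge1$ define
\begin{equation}\label{taum}
\tau_m=\min\{\tau>0:\re(e^{-i\pi/m}f_0(\tau))=1\},\qquad s_m=\sqrt{\tau_m/2}.
\end{equation}
Thus $\kappa r^2=\tau_m$ means $r=s_m\ell$. For $m=1$ the equation is \eqref{s1}. Numerically, $s_1\approx2.846$, $s_2\approx1.774$ and $s_3\approx1.414$.

\begin{lem}[The spiral]\label{spiral}
The numbers $\tau_m$ are well defined and decrease to $0$. Moreover:
\begin{itemize}
\item[\textnormal{(a)}] if $0\le\tau<\tau_m$, $\zeta^{2m}=1$ and $\zeta\ne1$, then $\re(\zeta f_0(\tau))<1$;
\item[\textnormal{(b)}] for $\tau$ slightly larger than $\tau_m$, $\re(e^{-i\pi/m}f_0(\tau))>1$ and $\im(e^{-i\pi/m}f_0(\tau))<0$.
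\end{itemize}
\end{lem}
\begin{proof}
Euler's product gives $f_0(\tau)=\prod_{k\ge1}\big(1+i\tau/(k\pi)^2\big)=\varrho(\tau)e^{i\vartheta(\tau)}$. Here $\varrho$ and $\vartheta$ increase strictly to infinity, starting from $1$ and $0$.

Let $\theta=\pi/m$. On the interval where $\vartheta\le\theta$, the function $\varrho\cos(\theta-\vartheta)$ starts below $1$ and ends above $1$, and once positive it is strictly increasing. It therefore crosses the level $1$ exactly once, at $\tau_m$, and $\vartheta(\tau_m)<\theta$. This proves (b) and shows that $\tau_m\to0$.

For $\tau<\tau_m$ and $\zeta$ as in (a), the angle between $\zeta f_0(\tau)$ and the positive real axis is at least $\theta-\vartheta$, which proves (a). Finally, if $m'<m$ and $\tau\le\tau_m$, then $\varrho\cos(\pi/m'-\vartheta)<\varrho\cos(\theta-\vartheta)\le1$. Hence $\tau_{m'}>\tau_m$.
\end{proof}

\begin{lem}[Numerical bounds]\label{num}
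Let $0<\tau\le17$. Then $\re f_j(\tau)<1$ and $\im f_j(\tau)>0$ for $j=0,1,2$. Furthermore:
\begin{itemize}
\item[\textnormal{(a)}] $\tau_1<17$ and $\tau_2<7$;
\item[\textnormal{(b)}] $\re f_1(\tau)>-1$ and $|f_1(\tau)|^2\le1+\tau^2/100$;
\item[\textnormal{(c)}] $\re f_2(\tau)>-1$ if $\tau\le2\,(2.66)^2$, and $\re f_2(14.9)<-3\pi/8$.
\end{itemize}
\end{lem}
\begin{proof}
In each of the three series, the ratio of the coefficients of $(i\tau)^{k+2}$ and $(i\tau)^k$ is at most $1/756$ for $k\ge1$. Since $\tau^2\le289$, both $1-\re f_j$ and $\im f_j$ are alternating series with strictly decreasing terms. They are thus positive, and are bracketed by consecutive partial sums.

For (a) we have $\re f_0(17)\le1-17^2/5!+17^4/9!<-1$ and $\im f_0(7)\ge7/3!-7^3/7!>1$. For (b) we have $\re f_1\ge1-\tau^2/280$ and $\im f_1\le\tau/10$. For (c), with $t=\tau^2$,
\[
1-\frac{3t}{280}+\frac{t^2}{266112}-\frac{t^3}{4447872000}\ \le\ \re f_2(\tau)\ \le\ 1-\frac{3t}{280}+\frac{t^2}{266112}.
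\]
The left side decreases on $[0,289]$ and exceeds $-0.998$ at $t=200.3>4\,(2.66)^4$. At $t=14.9^2$ the right side is less than $-1.19<-3\pi/8$.
\end{proof}

\begin{teo}[Depth of optimal controls]\label{depth}
Assume \textnormal{(H)}. Let $\J$ solve \eqref{P} for some target and some $\nu>0$, and let $\x_0\in\supp\J$ have depth $R$.
\begin{itemize}
\item[\textnormal{(a)}] If the cost is $m$-phase, then $R\le s_m\ell$. In particular, $R\le s_1\ell$ for every cost.
\item[\textnormal{(b)}] If $(X,N)$ is a complex normed space, then $R=0$; that is, $\supp\J\subset\partial D$.
\item[\textnormal{(c)}] For the real Euclidean cost, $R<2.73\,\ell$.
\end{itemize}
\end{teo}
\begin{proof}
Suppose that $R>0$ and let $\T$ be as in Proposition \ref{opt}. Since $N^*(\T(\x_0))=1$, there is $\p\in X$ with $N(\p)=1$ and $\p\cdot\T(\x_0)=1+i\beta$, where $\beta\in\R$. Averaging the inequality $\re(\p\cdot\T)\le1$ over spheres gives
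\[
\re\big((1+i\beta)f_0(\tau)\big)\le1\qquad\text{for }0<\tau<\kappa R^2 .
\]
The left side is $1-\beta\tau/6+O(\tau^2)$, so $\beta\ge0$.

(a) The vector $e^{-i\pi/m}\p$ also belongs to $X$ and has norm $1$. Averaging again, for $\tau<\kappa R^2$ we get
\[
\re\big(e^{-i\pi/m}f_0(\tau)\big)-\beta\im\big(e^{-i\pi/m}f_0(\tau)\big)\le1 .
\]
By Lemma \ref{spiral}(b) this fails for $\tau$ slightly larger than $\tau_m$. Hence $\kappa R^2\le\tau_m$.

(b) The cost is $m$-phase for every $m$, and $s_m\to0$.

(c) Now $\p$ is a real unit vector and $|\re\T|\le1$ on $D$. By the second formula of Lemma \ref{mean}, for $r<R$,
\[
\tfrac23\big(\re f_2(\tau)-\beta\im f_2(\tau)\big)=\langle\p_{\rm tan}\cdot\re\T\rangle_r\ge-\langle|\p_{\rm tan}|\rangle_r=-\frac\pi4 .
\]
By Lemma \ref{num} this fails at $\tau=14.9$. Hence $R^2\le7.45\,\ell^2<(2.73\,\ell)^2$.
\end{proof}

Part (b) is a form of the maximum principle, and is the behaviour one expects from \cite{EN}. The next theorem shows that it disappears when the phases are restricted.

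\begin{teo}[Optimality of deep dipoles]\label{sharp}
Assume \textnormal{(H)} and \textnormal{(O)}, and let $\x_0$ be an interior point of $D$.
\begin{itemize}
\item[\textnormal{(a)}] Consider the componentwise cost \eqref{model}, or its restriction to parallel dipoles. If $D$ lies in the open ball $B_{s_m\ell}(\x_0)$, then $\lambda\be_3\delta_{\x_0}$ is stably optimal for every $\lambda>0$.
\item[\textnormal{(b)}] Consider the real Euclidean cost. If $D\subset\overline{B_{2.66\,\ell}(\x_0)}$, then $\p\delta_{\x_0}$ is stably optimal for every $\p\in\R^3\setminus\{\mathbf 0\}$.
\end{itemize}
\end{teo}
\begin{proof}
Take $\x_0=\mathbf 0$ and write $\tau=\kappa|\x|^2$. In both cases $\tau<17$ on $D$. For $\beta>0$, Lemma \ref{num} gives
\begin{equation}\label{tilt}
\re\big((1+i\beta)f_j(\tau)\big)<1\quad(0<\tau\le17),\qquad
\re\big((1+i\beta)f_j(\tau)\big)=1-\beta b_j\tau+O(\tau^2),
\end{equation}
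with $(b_0,b_1,b_2)=(\frac16,\frac1{10},\frac15)$.

(a) Let $\x'=(x_1,x_2,0)$ and define the smooth field
\[
\T^0(\x)=f_0(\tau)\,\be_3-x_3\,\frac{f_0(\tau)-f_0(\kappa x_3^2)}{|\x'|^2}\,\x' .
\]
The divergences of its two terms are $2\kappa x_3f_0'(\tau)$ and $-2\kappa x_3f_0'(\tau)$, so $\di\T^0=0$. The third component solves $\Delta v=i\kappa v$. By rotational symmetry, $(\Delta-i\kappa)\T^0=g(|\x'|^2,x_3)\,\x'$ with $g$ smooth. This field is divergence-free, so $|\x'|^2g$ does not depend on $\x'$, and hence $g=0$. Thus $\T^0$ is source-free.

Since $\kappa|x_3||\x'|\le\tau/2$, the mean value inequality, \eqref{ident} and Lemma \ref{num} yield
\[
|T^0_1|,\ |T^0_2|\ \le\ \frac\tau2\max_{[0,\tau]}|f_0'|\ \le\ \frac\tau{12}\sqrt{1+\frac{\tau^2}{100}}\ <\ \gamma\qquad\text{on }D.
\]
In the last step we used $\tau<17$ for $m=1$ and $\tau<7$ for $m\ge2$.

Now $N^*(\z)$ is the maximum of the forms $\re(\zeta z_3)$, $\gamma^{-1}\re(\zeta z_1)$ and $\gamma^{-1}\re(\zeta z_2)$ with $\zeta^{2m}=1$; for parallel dipoles only the first family occurs. By the last estimate and Lemma \ref{spiral}(a), all these forms except $\re z_3$ are less than $1$ on the compact set $\T^0(D)$. This remains true for $\T=(1+i\beta)\T^0$ if $\beta>0$ is small. The remaining form is governed by \eqref{tilt} with $j=0$, and $N^*(\z)=\re z_3$ near $\T(\mathbf 0)$. So Lemma \ref{cert} applies.

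(b) Let $\q=\p/|\p|$ and $\T=(1+i\beta)\T^\q$. Then $\re\T(\mathbf 0)=\q$, and by \eqref{Tq}
\[
|\re\T|^2=\big[\re((1+i\beta)f_1)\big]^2|\q_{\rm nor}|^2+\big[\re((1+i\beta)f_2)\big]^2|\q_{\rm tan}|^2 .
\]
For small $\beta>0$ both brackets exceed $-1$ on $D$, by Lemma \ref{num}(b),(c) and compactness. By \eqref{tilt}, $|\re\T|<1$ on $D\setminus\{\mathbf 0\}$, and $|\re\T|\le1-\beta\tau/10+O(\tau^2)$ near the origin. Lemma \ref{cert} applies again.
\end{proof}

Define the \textit{critical depth} of a cost as the supremum of the depths, measured in units of $\ell$, of points in the support of an optimal control, over all data satisfying (H). Taking for $D$ a ball in Theorem \ref{sharp}, we arrive at:

\begin{cor}
The critical depth equals $s_m$ for the componentwise $m$-phase cost \eqref{model} and for its restriction to parallel dipoles. It lies in $[2.66,\,2.73]$ for the real Euclidean cost, and it is $0$ for every complex norm.
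\end{cor}

\begin{rmk}[What beats a deep dipole]
A cheaper competitor can be written down. By Lemma \ref{mean}, a uniform sheet $\J_\tau$ of total intensity $\p$ on the sphere $\kappa|\x-\x_0|^2=\tau$ has the same observed field as $f_0(\tau)\p\delta_{\x_0}$. If $\x_0$ is deeper than $s_1\ell$, fix $\tau$ slightly above $\tau_1$, so that $\re f_0(\tau)<-1$ and $\im f_0(\tau)>0$. For small $\varepsilon>0$, the real solution of $af_0(\varepsilon)-bf_0(\tau)=1$ has $a,b>0$, with $b$ of exact order $\varepsilon$, and
\[
a+b=1+b\,(1+\re f_0(\tau))+O(\varepsilon^2)<1 .
\]
So the pair of opposite sheets $a\J_\varepsilon-b\J_\tau$ reproduces the field of the dipole at a lower cost.
\end{rmk}

\subsection{Many dipoles in a region of arbitrary shape}

From now on the cost is the real Euclidean one. Let $L=\Delta^2+\kappa^2$. If $\T$ is source-free, then $\bu=\re\T$ satisfies
\begin{equation}\label{fourth}
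\di\bu=0,\qquad L\bu=\mathbf 0 .
\end{equation}
Conversely, every real solution of \eqref{fourth} is the real part of the source-free field $\T=\bu-i\kappa^{-1}\Delta\bu$.

We therefore look for solutions of \eqref{fourth} with prescribed peaks. We start from a sum of bumps and correct it by singular solutions with poles outside $D$. The poles may be arbitrarily close to $D$. This does no harm, because in three dimensions the fundamental solution of $\Delta^2$ has a bounded gradient. The device of replacing a convolution by translates of its kernel at scattered centres comes from the theory of surface splines; see DeVore and Ron \cite{DR}.

\begin{lem}[Correction]\label{corr}
There is an absolute $h_0>0$ with the following property. Let $0<\kappa\le1$, $r_D<h\le h_0$ and $\varepsilon_h=h\log(1/h)$. Let $Z\subset D$ be a finite set of points at mutual distances at least $2$. Then there are linear maps $\A\mapsto\be'[\A]$ and $\A\mapsto\be''[\A]$ from $C_c^4(\R^3;\R^3)$ to real fields on $\R^3$, such that $\rot\A-\be'[\A]-\be''[\A]$ is a smooth solution of \eqref{fourth} near $D$, and
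\[
\|\be'[\A]\|_{C^2(\R^3)}\le C\varepsilon_h\|\A\|_{C^4},\qquad|\be''[\A]|\le Ch^3\|\A\|_{C^4}.
\]
Moreover, $\be''[\A]$ vanishes within distance $h/2$ of $Z$.
\end{lem}
\begin{proof}
\textit{Step 1: the nodes.} Let $h_0\le1/20$ and partition $\R^3$ into cubes of side $h$. For each cube choose a point at distance at most $4h$ from its centre and at least $2h$ from $Z$; this is possible by the separation of $Z$. Since $r_D<h$, within distance $h$ of that point there is a point outside $D$, which we call the node of the cube. Let $\xi(\z)$ be the node of the cube containing $\z$. The nodes form a locally finite set disjoint from $D$, and
\[
|\z-\xi(\z)|\le6h,\qquad\dist(\xi(\z),Z)\ge h .
\]
For a bounded kernel $k$ supported in $B_1(\mathbf 0)$ and $g\in L^\infty(\R^3)$, put
\[
\Lambda_kg(\x)=\int_{\R^3}\big[k(\x-\z)-k(\x-\xi(\z))\big]\,g(\z)\,d\z .
\]
Only points with $|\x-\z|\le2$ contribute. On vector fields, $\Lambda_k$ acts componentwise.

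\textit{Step 2: the equation.} Fix a real $\chi\in C_c^\infty(B_1(\mathbf 0))$ equal to $1$ on $B_{1/2}(\mathbf 0)$, and let $P(\x)=-\chi(\x)|\x|/(8\pi)$. Then $LP=\delta_{\mathbf 0}-\Theta$, where $\Theta+\kappa^2P$ is a fixed function in $C_c^\infty(B_1(\mathbf 0))$. Hence
\[
L\Lambda_Pg=g-\Lambda_\Theta g\qquad\text{away from the nodes.}
\]
Since $\Theta$ is Lipschitz with an absolute constant, $\|\Lambda_\Theta g\|_\infty\le Ch\|g\|_\infty$. For small $h_0$ we may therefore define
\[
\mathbf g=(\mathrm{Id}-\Lambda_\Theta)^{-1}L\A,\qquad\|\mathbf g\|_\infty\le C\|\A\|_{C^4}.
\]
Away from the nodes $L(\A-\Lambda_P\mathbf g)=\mathbf 0$. So $\rot\A-\rot\Lambda_P\mathbf g$ solves \eqref{fourth} there, and it is smooth by ellipticity.

\textit{Step 3: the estimates.} Each component of $\rot\Lambda_P\mathbf g$ is a difference of two terms $\Lambda_kg$, where $g$ is a component of $\mathbf g$ and $k$ is a first derivative of $P$. We have $|\nabla^lk(\x)|\le C|\x|^{-l}$ for $0\le l\le3$. Split $k=k_0+k_1$ with $k_0(\x)=\chi(2\x/h)k(\x)$. Then
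\begin{equation}\label{split}
\Lambda_kg=\big(\Lambda_{k_1}g+k_0*g\big)-\int k_0(\cdot-\xi(\z))\,g(\z)\,d\z .
\end{equation}
The terms in parentheses define $\be'[\A]$, and the last terms define $\be''[\A]$.

The kernel $k_1$ is smooth, with $|\nabla^lk_1(\x)|\le C(|\x|+h)^{-l}$ for $l\le3$. By the mean value theorem, for $l\le2$,
\[
|\nabla^l\Lambda_{k_1}g|\le Ch\|g\|_\infty\int_{|\z|\le2}\frac{d\z}{(|\z|+h)^{l+1}}\le C\varepsilon_h\|g\|_\infty .
\]
The kernel $k_0$ is supported in $B_{h/2}(\mathbf 0)$ and satisfies $|\nabla^lk_0(\x)|\le C|\x|^{-l}$. In three dimensions this gives $\|k_0\|_{W^{2,1}}\le Ch$, so $\|k_0*g\|_{C^2}\le Ch\|g\|_\infty$.

Finally, the last integrand in \eqref{split} is bounded by $C\|g\|_\infty$ and vanishes unless $|\x-\z|\le7h$. It vanishes identically if $\dist(\x,Z)\le h/2$. This proves the assertions on $\be''[\A]$.
\end{proof}

\begin{teo}[Separated dipoles]\label{many}
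There are absolute constants $c_1,c_2>0$ such that the following holds. Assume \textnormal{(H)} and consider the real Euclidean cost. For $d>0$, let $\mathcal S_d$ be the set of all sums \eqref{sum} with real intensities whose positions are interior points of $D$ at mutual distances at least $d$.
\begin{itemize}
\item[\textnormal{(a)}] If \textnormal{(O)} holds and $r_D\le c_1\min\{d,\ell\}$, then every element of $\mathcal S_d$ is stably optimal.
\item[\textnormal{(b)}] If $r_D\ge c_2\min\{d,\ell\}$, then some element of $\mathcal S_d$ with one or two dipoles is not optimal for any target and any $\nu>0$.
\end{itemize}
\end{teo}
\begin{proof}
(a) Let $\sum_j\p_j\delta_{\x_j}\in\mathcal S_d$, $Z=\{\x_1,\dots,\x_n\}$ and $\q_j=\p_j/|\p_j|$. We construct a field as in Lemma \ref{cert}. For this purpose we may rescale lengths so that $\min\{d,\ell\}=2$; then $\kappa\le1/2$. Let $h\le h_0$ be a small absolute constant, to be fixed below, and take $c_1=h/3$. Then $r_D<h$ and Lemma \ref{corr} applies. Put $b(\x)=\min\{1,\dist(\x,Z)^2\}$ and
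\[
\A^\dagger(\x)=\frac12\sum_j\big(1-|\x-\x_j|^2\big)_+^5\ \q_j\times(\x-\x_j).
\]
The balls $B_1(\x_j)$ are disjoint, so $\|\A^\dagger\|_{C^4}\le C$. With $t=|\x-\x_j|^2\le1$, the two factors in \eqref{curl} are $(1-t)^5$ and $(1-t)^4(1-6t)$. Both are at most $1-t$ in modulus, since $6t(1-t)^3<1$. Hence
\begin{equation}\label{bump}
\rot\A^\dagger(\x_j)=\q_j,\qquad|\rot\A^\dagger|\le1-b\quad\text{in }\R^3 .
\end{equation}

We must keep the correction from moving the peaks. Let $\mathcal J$ be the space of families $\alpha=(\mathbf a_j,M_j)_{j=1}^n$ of real vectors and real trace-free matrices, with the maximum norm. With $\chi$ as in the previous proof, set
\[
\A_\alpha(\x)=\sum_j\chi(\x-\x_j)\Big(\tfrac12\mathbf a_j+\tfrac13M_j(\x-\x_j)\Big)\times(\x-\x_j).
\]
Then $\|\A_\alpha\|_{C^4}\le C|\alpha|$, and $\rot\A_\alpha=\mathbf a_j+M_j(\x-\x_j)$ near $\x_j$.

For any $\A$, the field $\be'[\A]$ is divergence-free near $Z$, because $\be''[\A]$ vanishes there. Its values and Jacobian matrices on $Z$ thus form an element $G(\A)\in\mathcal J$, with $|G(\A)|\le C\varepsilon_h\|\A\|_{C^4}$. For small $h$ the map $\alpha\mapsto G(\A^\dagger+\A_\alpha)$ is a contraction, and its fixed point satisfies $|\alpha|\le C\varepsilon_h$. With this $\alpha$ and $\A=\A^\dagger+\A_\alpha$, the field
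\[
\bu=\rot\A^\dagger+\big(\rot\A_\alpha-\be'[\A]\big)-\be''[\A]
\]
solves \eqref{fourth} near $D$.

The term in parentheses has $C^2$ norm at most $C\varepsilon_h$, and it vanishes on $Z$ together with its first derivatives. It is therefore bounded by $C\varepsilon_hb$. The last term is bounded by $Ch^3$ and vanishes where $b\le h^2/4$, so it is bounded by $Chb$. We now fix $h$ so small that these two bounds add up to at most $b/2$. None of the constants depends on $n$, $D$ or $\kappa$. By \eqref{bump},
\[
\bu(\x_j)=\q_j,\qquad|\bu|\le1-\tfrac12b\quad\text{on }D .
\]
In particular, the Hessian of $|\bu|$ at each $\x_j$ is negative definite. Lemma \ref{cert} applies to $\T=\bu-i\kappa^{-1}\Delta\bu$.

(b) Take $c_2\ge3$ and let $\x_0$ be a point of depth $r_D$. If $r_D\ge2.73\,\ell$, a dipole at $\x_0$ is never optimal, by Theorem \ref{depth}(c). Otherwise $\kappa r_D^2<15$ and $d\le r_D/c_2$. Suppose that $\be_3\delta_{\x_0}-\be_3\delta_{\x_0+d\be_1}\in\mathcal S_d$ is optimal. By Proposition \ref{opt} there is a solution $\bu$ of \eqref{fourth} in $B_{r_D}(\x_0)$ with $|\bu|\le1$, which equals $\be_3$ and $-\be_3$ at the two positions. Since $\kappa r_D^2$ is bounded, interior elliptic estimates give $|\nabla\bu|\le C/r_D$ in $B_{r_D/2}(\x_0)$. Hence $2\le Cd/r_D\le C/c_2$, which is false for large $c_2$.
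\end{proof}

\begin{rmk}[Low frequency]
Lowering $\omega$ increases $\ell$, so the hypotheses of Theorems \ref{sharp} and \ref{many}(a) only become weaker. In particular, fix a geometry satisfying (H) and (O). For all sufficiently small $\omega>0$, every real dipole in the interior of $D$ is the unique cheapest source of its field for the Euclidean cost, in contrast with the static example in \cite{BVHNS}. However, the imaginary parts of the fields in Theorem \ref{many} contain the factor $\kappa^{-1}$, and Lemma \ref{runge} is not quantitative. We make no claim on the size of the neighbourhoods in Definition \ref{stable}.
\end{rmk}

\end{document}
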